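\documentclass[10pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof that Large-Margin Halfspaces\\ Are Replicably Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kalavasis, Karbasi,
Larsen, Velegkas, and Zhou (ICML, 2024) that halfspaces with margin $\tau$ can be
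learned to error $\eps$ by a proper, polynomial-time, $\rho$-replicable algorithm
from $\widetilde O(\eps^{-1}\tau^{-7}\rho^{-2})$ samples. Our algorithm averages
the iterates of a Perceptron-like rule and rounds the average to a signed sum of
shared Gaussian vectors. The analysis uses Markov's and Jensen's inequalities and
elementary Gaussian calculations. It needs no generalization theorem for SVMs, no
Johnson--Lindenstrauss lemma, no grid, and no vector concentration inequality.
It also gives a better bound, $\widetilde O(\eps^{-1}\tau^{-6}\rho^{-2})$ samples,
with running time linear in the size of the input. With a different rounding map,
the same argument recovers their exponential-time bound of
$\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$.
\end{abstract}

\section{Introduction}

An experimental finding is trusted when another group, working with its own data,
arrives at it again. Learning algorithms rarely pass a literal version of this
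test: retraining on a new sample gives a different model, even when both models
are accurate. \citet{ILPS22} made the test a formal requirement by allowing the two
groups to use the same random seed.

\begin{definition}[Replicability; \citealp{ILPS22}]\label{def:rep}
An algorithm $\mathcal A$ that takes $m$ examples and a random seed $r$ is
$\rho$-replicable if, for every distribution $\cD$ on examples,
$\Pr[\mathcal A(S,r)\neq\mathcal A(S',r)]\le\rho$, where $S\sim\cD^m$,
$S'\sim\cD^m$ and $r$ are independent.
\end{definition}

We consider this requirement for linear classification, under the promise that the
data keep a fixed distance from the decision boundary. All norms are Euclidean.

\begin{definition}[Large-Margin Halfspaces]\label{def:margin}
A distribution $\cD$ on $(\R^d\setminus\{0\})\times\{-1,1\}$ has margin $\tau$ if
some unit vector $w^\star$ satisfies $y\,(w^\star)^\top x/\|x\|\ge\tau$ throughout
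the support of $\cD$.
\end{definition}

The first replicable learners for this problem, due to \citet{ILPS22}, are
improper, and their sample complexity grows with $d$. \citet{KKLVZ24} removed both
limitations. Their main result (Theorem~1.3 there) is a $\rho$-replicable,
polynomial-time algorithm that takes
$\widetilde O(\eps^{-1}\tau^{-7}\rho^{-2}\log(1/\delta))$ examples and, with
probability $1-\delta$, returns a halfspace of error at most $\eps$.
Table~\ref{tab:summary} also lists their two other algorithms.

\begin{table}[ht]
\centering
\caption{Proper replicable learners with dimension-independent sample complexity.
Logarithmic factors are suppressed, also in exponents.}
\label{tab:summary}
\medskip
\begin{tabular}{lll}
\toprule
Result & Sample complexity $m$ & Running time\\
\midrule
\textbf{Prior Work} \citep{KKLVZ24} & & \\
Theorem 1.3 there (SVM) & $\eps^{-1}\tau^{-7}\rho^{-2}$ & polynomial\\
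Theorem 1.4 there (SGD) & $\eps^{-2}\tau^{-6}\rho^{-2}$ & polynomial\\
Theorem 1.6 there (net) & $\eps^{-1}\tau^{-4}\rho^{-2}$ & exponential in $\tau^{-2}$\\
\midrule
\textbf{This Paper} & & \\
Algorithm~\ref{alg:main} (Theorem~\ref{thm:main}) & $\eps^{-1}\tau^{-6}\rho^{-2}$ & $O(dm)$\\
Algorithm~\ref{alg:slow} (Theorem~\ref{thm:slow}) & $\eps^{-1}\tau^{-4}\rho^{-2}$ & exponential in $\tau^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Their plan is to train on independent batches, average the results, and round the
average with shared randomness. Carrying it out takes five ingredients. The SVM
trained on each batch is controlled by an adaptation of the margin generalization
theorem of \citet{GKL20}. A counting argument, which loses a factor $1/\tau$,
transfers the margin to the average. A vector Bernstein inequality shows that the
average concentrates. The Johnson--Lindenstrauss (JL) lemma moves it to a
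low-dimensional space. There it is rounded to a random grid by a scheme of
\citet{AK17}.

\subsection{Our Contribution}

We keep the plan of \citet{KKLVZ24} and do without these five ingredients. As in
their algorithms, the seed contains Gaussian variables. We measure time by the
number of operations on real numbers and random draws.

\begin{theorem}[Efficient Replicable Algorithm~\ref{alg:main}]\label{thm:main}
Let $\eps,\tau,\rho,\delta\in(0,1)$ and
$\Lambda=\ln\bigl(16\ln(2/\delta)/(\eps\rho)\bigr)$. Algorithm~\ref{alg:main} takes
\[
 m=O\left(\frac{\Lambda^2}{\eps\tau^6\rho^2}+\frac{\ln(2/\delta)}{\eps\tau^2}\right)
\]
examples, runs in time $O(dm)$, and is $\rho$-replicable on every distribution.
If $\cD$ has margin $\tau$, then with probability at least $1-\delta$ it returns a
unit vector $\hat w$ with $\Pr_{(x,y)\sim\cD}[\sgn(\hat w^\top x)\ne y]\le\eps$.
\end{theorem}

Since $m=\widetilde O(\eps^{-1}\tau^{-6}\rho^{-2}\log(1/\delta))$, this implies both
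polynomial-time theorems of \citet{KKLVZ24}. It saves a factor $1/\tau$ over the
first and a factor $1/\eps$ over the second. The proof is in
Section~\ref{sec:main} and rests on two choices.

First, on each batch we make one pass, moving the current vector just enough to
give the current example margin $\tau$. The squared lengths of these moves add up
to at most $1$. The squared length of a move is also a convex loss of the current
vector, so this one bound controls both generalization and averaging.

Second, we round the average $z$ to $\sum_j\pm g_j$, where the $g_j$ are shared
Gaussian vectors and each sign records on which side of a random hyperplane $z$
lies. Nearby vectors receive the same signs. A typical example that $z$ classifies
with a margin is still classified correctly by the sum.

\paragraph{A Computationally Inefficient Variant.}
The proof uses the rounding map only through those two properties. A slower map
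with better stability gives Theorem~1.6 of \citet{KKLVZ24}, without a net or a
replicable learner for finite classes. We prove this in Section~\ref{sec:slow},
which is not needed for Theorem~\ref{thm:main}.

\begin{theorem}[Inefficient Replicable Algorithm~\ref{alg:slow}]\label{thm:slow}
Algorithm~\ref{alg:slow} has the replicability and accuracy guarantees of
Theorem~\ref{thm:main}. It takes
$m=O(\eps^{-1}\tau^{-4}\rho^{-2}\Lambda+\eps^{-1}\tau^{-2}\ln(2/\delta))$ examples
and runs in time $O(dm)+d\,e^{O(\Lambda/\tau^2)}$.
\end{theorem}

\subsection{Related Work}

The closest work is \citet{KKLVZ24}. Besides the average-then-round plan, we take
from their SGD algorithm the idea of passing a convex loss through the average by
Jensen's inequality. Our other components also have precedents, listed below. The
contribution is their combination into a short proof. We prove every property that
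we use, so the citations serve only as credit.

\paragraph{Replicability.}
Our algorithm ends by testing the rounded vector and, if the test fails, returning
the unrounded one. Using a tester and a non-replicable learner to make the cost of
confidence additive is an idea developed in general by \citet{BBEGH26}. The map in
Section~\ref{sec:slow} is correlated sampling \citep{KT02,Hol07} applied to a
Gaussian. \citet{KVYZ23} combined Gaussian noise with correlated sampling to answer
many statistical queries replicably. Among later developments, \citet{LMS26}
improve replicable boosting, and \citet{Zha26} gives tight bounds for finite
classes. \citet{BHHLT25} study the different notion of list replicability for
large-margin halfspaces. Their upper bound again relies on the generalization
properties of SVMs.

\paragraph{Large-Margin Halfspaces.}
Apart from a projection onto the unit ball, our update is the relaxation method of
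\citet{Agm54} and \citet{MS54}. In learning theory it is known as the
passive-aggressive algorithm of \citet{CDKSS06}, and inequality~\eqref{eq:moves} is
their bound on the squared hinge loss. We pass from it to the population loss by a
standard online-to-batch argument \citep{Lit89,CCG04}.

\paragraph{Random Hyperplanes.}
The stability of the signs of random projections underlies the rounding of
\citet{GW95} and the hash function of \citet{Cha02}. Estimating a normal vector by a
signed sum of random points is the averaging algorithm of \citet{Ser99}. It is also
a basic method in one-bit compressed sensing \citep{PV13}, where Gaussian offsets
were used by \citet{KSW16}.

\section{The Main Tool: Rounding by Random Signs}\label{sec:round}

Draw $g_1,\dots,g_k\sim\cN(0,I_d)$ and $b_1,\dots,b_k\sim\cN(0,1)$, all
independent. With the convention $\sgn(0)=1$, define the random map
\begin{equation}\label{eq:H}
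 H(z)=\sum_{j=1}^k\sgn(g_j^\top z+b_j)\,g_j,\qquad z\in\R^d .
\end{equation}
We need two facts about $H$. Both are direct calculations, given in
Appendix~\ref{app:round}. The first says that close inputs usually have identical
images.

\begin{lemma}[Stability]\label{lem:stable}
For all $z,z'\in\R^d$, we have $\Pr_H[H(z)\ne H(z')]\le k\|z-z'\|/\pi$.
\end{lemma}

When $d$ is much larger than $k$, the vector $H(z)$ is nearly orthogonal to $z$.
This does no harm, because we only look at it in one direction at a time.

\begin{lemma}[Rounding Preserves Confident Predictions]\label{lem:sign}
If $\|z\|\le1$, $\|u\|=1$ and $z^\top u\ge\tau/2$, then
$\Pr_H[H(z)^\top u\le0]\le e^{-k\tau^2/(8\pi)}$.
\end{lemma}

\section{Replicably Learning Large-Margin Halfspaces: Algorithm~\ref{alg:main}}
\label{sec:main}

We now prove Theorem~\ref{thm:main}. Represent an example $(x,y)$ by the unit vector
$u=yx/\|x\|$, and write $u\sim\cD$.\footnote{A distribution without a margin may
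produce $x=0$. In that case put $u=0$.} A vector $w$ classifies the example
correctly whenever $w^\top u>0$. Let $a_+=\max\{a,0\}$, and let
$\Pi(w)=w/\max\{1,\|w\|\}$ be the projection onto the unit ball.

\paragraph{Description of Algorithm~\ref{alg:main}.}
The algorithm processes $B$ batches of $n$ examples, starting each batch from the
origin. It averages all the iterates into a vector $z$, so $\|z\|\le1$, and computes
$H(z)$. Call an example $u$ \emph{damaged} if
\[
 z^\top u\ge\tau/2\qquad\text{and}\qquad H(z)^\top u\le0 .
\]
The algorithm keeps $H(z)$ unless it finds a damaged example among $N$ fresh ones.
Its parameters are
\[
 N=\left\lceil\frac2\eps\ln\frac2\delta\right\rceil,\qquad
 k=\left\lceil\frac{8\pi}{\tau^2}\ln\frac{4N}\rho\right\rceil,\qquad
 n=\left\lceil\frac{32}{\eps\tau^2}\right\rceil,\qquad
 B=\left\lceil\frac{k^2}{\rho^2}+\ln\frac2\delta\right\rceil .
\]

\begin{algorithm}[H]
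\caption{Average, then round by random signs}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,B$}
 \STATE $w_{i,1}\gets0$
 \FOR{$t=1,\dots,n$}
  \STATE Draw $u_{i,t}\sim\cD$ and set $\ell_{i,t}\gets(\tau-w_{i,t}^\top u_{i,t})_+$
  \STATE $w_{i,t+1}\gets\Pi(w_{i,t}+\ell_{i,t}u_{i,t})$
 \ENDFOR
\ENDFOR
\STATE $z\gets\frac1{nB}\sum_{i=1}^B\sum_{t=1}^n w_{i,t}$
\STATE $v\gets H(z)$ \hfill (shared randomness, see \eqref{eq:H})
\STATE Draw $N$ more examples; if one of them is damaged, $v\gets z$ \hfill (fallback)
\STATE \textbf{return} $\hat w=v/\|v\|$, or a fixed unit vector if $v=0$
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness of Algorithm~\ref{alg:main}.}
Suppose that $\cD$ has margin $\tau$, witnessed by $w^\star$. Consider one update
and drop the indices. If $\ell>0$, then
$(w-w^\star)^\top u\le(\tau-\ell)-\tau=-\ell$. Projection onto the ball cannot
increase the distance to $w^\star$, so for every update
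\[
 \|\Pi(w+\ell u)-w^\star\|^2
 \le\|w-w^\star\|^2+2\ell\,(w-w^\star)^\top u+\ell^2
 \le\|w-w^\star\|^2-\ell^2 .
\]
Each batch starts at distance $1$ from $w^\star$. Summing over the batch gives
\begin{equation}\label{eq:moves}
 \sum_{t=1}^n\ell_{i,t}^2\le1\qquad\text{for every }i .
\end{equation}

Define the convex function $L(w)=\E_{u\sim\cD}[(\tau-w^\top u)_+^2]$. Given all
examples drawn before $u_{i,t}$, the variable $\ell_{i,t}^2$ has mean $L(w_{i,t})$,
and it lies in $[0,1]$ by \eqref{eq:moves}. Since $e^{-s}\le1-s/2$ on $[0,1]$, the
conditional mean of $\exp(-\ell_{i,t}^2)$ is at most
$1-L(w_{i,t})/2\le\exp(-L(w_{i,t})/2)$. Taking these conditional expectations from
the last update back to the first, we obtain
\[
 \E\exp\Bigl(\sum_{i,t}\bigl(\tfrac12L(w_{i,t})-\ell_{i,t}^2\bigr)\Bigr)\le1 .
\]
By Markov's inequality, the exponent is at most $B$ except with probability
$e^{-B}\le\delta/2$. When it is at most $B$, \eqref{eq:moves} gives
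$\sum_{i,t}L(w_{i,t})\le4B$, so $L(z)\le4/n$ by convexity. An example with
$z^\top u<\tau/2$ has loss more than $\tau^2/4$, and therefore
\begin{equation}\label{eq:margin}
 \Pr_{u\sim\cD}[z^\top u<\tau/2]\le\frac{4L(z)}{\tau^2}\le\frac{16}{n\tau^2}\le\frac\eps2 .
\end{equation}

Now fix $z$ and $H$. If the damaged examples have mass more than $\eps/2$, then all
$N$ test examples avoid them with probability at most $e^{-\eps N/2}\le\delta/2$.
Hence, with probability at least $1-\delta$, inequality \eqref{eq:margin} holds and
either $v=z$, or $v=H(z)$ and the damaged examples have mass at most $\eps/2$. In
both cases $\Pr_{u\sim\cD}[v^\top u\le0]\le\eps$. In particular $v\ne0$, and
$\hat w$ has error at most $\eps$.

\paragraph{Replicability of Algorithm~\ref{alg:main}.}
Let $\cD$ be arbitrary, and let $z,z'$ be the averages in two executions that share
$H$. Each is the mean of $B$ independent copies of the batch average
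$W=\frac1n\sum_{t=1}^nw_{1,t}$, which lies in the unit ball. Thus
\begin{equation}\label{eq:var}
 \E\|z-z'\|^2=\frac2B\,\E\|W-\E W\|^2\le\frac2B .
\end{equation}
The map $H$ is independent of $(z,z')$, so Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:agree}
 \Pr[H(z)\ne H(z')]\le\frac k\pi\sqrt{\frac2B}\le\frac\rho2 .
\end{equation}
It is also independent of the test examples. Conditioning on $z$ and on one test
example, and applying Lemma~\ref{lem:sign}, we get
\begin{equation}\label{eq:damage}
 \Pr[\text{that example is damaged}]\le e^{-k\tau^2/(8\pi)}\le\frac\rho{4N} .
\end{equation}
So each execution uses the fallback with probability at most $\rho/4$. If neither
does and $H(z)=H(z')$, the outputs coincide. They therefore differ with probability
at most $\rho/2+2\cdot\rho/4=\rho$.

\paragraph{Sample Complexity \& Running Time of Algorithm~\ref{alg:main}.}
We have $\ln(4N/\rho)\le\Lambda$, so $k=O(\Lambda/\tau^2)$ and $m=nB+N$ satisfies the
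stated bound. Each example, and each of the $k\le m$ terms of $H(z)$, costs $O(d)$
operations. This proves Theorem~\ref{thm:main}. \qed

\section{Replicably Learning Large-Margin Halfspaces: Algorithm~\ref{alg:slow}}
\label{sec:slow}

The term $k^2$ in $B$ comes from the factor $k$ in Lemma~\ref{lem:stable}. To prove
Theorem~\ref{thm:slow}, we spend exponential time to reduce that factor to
$\sqrt k$.

\paragraph{Description of Algorithm~\ref{alg:slow}.}
Keep $N$, $k$ and $n$, and put $M=e^k$ and $K=\lceil kM\rceil$. Draw
$g_1,\dots,g_K\sim\cN(0,I_d)$ and $c_1,\dots,c_K$ uniform in $[0,M]$, all
independent. Let
\[
 f_z(g)=\exp\bigl(\sqrt k\,g^\top z-k\|z\|^2/2\bigr),
\]
which is the density of $\cN(\sqrt k\,z,I_d)$ relative to $\cN(0,I_d)$. Say that $z$
\emph{accepts} $j$ if $c_j\le f_z(g_j)$. Let $R(z)=g_j$ for the first index $j$ that
$z$ accepts, and let $R(z)=0$ if there is none.

\begin{algorithm}[H]
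\caption{Average, then round by shared rejection sampling}\label{alg:slow}
\begin{algorithmic}[1]
\STATE $B\gets\lceil16k/\rho^2+\ln(2/\delta)\rceil$
\STATE Run Algorithm~\ref{alg:main} with this $B$ and with $R$ in place of $H$,
also in the definition of a damaged example
\end{algorithmic}
\end{algorithm}

The following counterpart of Lemmas~\ref{lem:stable} and~\ref{lem:sign} is proved in
Appendix~\ref{app:slow}.

\begin{lemma}\label{lem:R}
Let $\|z\|,\|z'\|\le1$. Then $\Pr_R[R(z)\ne R(z')]\le\frac43\sqrt k\,\|z-z'\|$. If
also $\|u\|=1$ and $z^\top u\ge\tau/2$, then
$\Pr_R[R(z)^\top u\le0]\le3e^{-k\tau^2/8}$.
\end{lemma}

\paragraph{Replicability of Algorithm~\ref{alg:slow}.}
Only \eqref{eq:agree} and \eqref{eq:damage} need to be checked again. By
Lemma~\ref{lem:R} and \eqref{eq:var}, the first probability is now at most
$\frac43\sqrt{2k/B}\le\rho/2$. The second is at most
$3(\rho/(4N))^\pi\le\rho/(4N)$.

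\paragraph{Correctness of Algorithm~\ref{alg:slow}.}
The correctness proof in Section~\ref{sec:main} holds for any rounding map and any
$B\ge\ln(2/\delta)$, so it applies unchanged.

\paragraph{Sample Complexity \& Running Time of Algorithm~\ref{alg:slow}.}
Again $m=nB+N$, and computing $R(z)$ takes $O(dke^k)$ operations. Substituting
$k=O(\Lambda/\tau^2)$ proves Theorem~\ref{thm:slow}. \qed

\section{Conclusion}

The main theorem of \citet{KKLVZ24} follows from a telescoping sum, the variance of
an average, and two calculations about random signs. They asked whether the mass on
which their averaged vector lacks margin $\Omega(\tau)$ can be bounded by
$\widetilde O(1/(\tau^2n))$ rather than $\widetilde O(1/(\tau^3n))$.
Inequality~\eqref{eq:margin} attains this rate by changing the learner on each
batch; it says nothing about averaged SVMs. We do not settle their question of
whether $\widetilde O(\eps^{-1}\tau^{-4}\rho^{-2})$ samples suffice in polynomial
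time. A polynomial-time map with the two properties in Lemma~\ref{lem:R} would give
a positive answer.

\appendix

\section{Details for Section~\ref{sec:round}}\label{app:round}

Recall that a standard Gaussian $G$ has density at most $1/\sqrt{2\pi}$, and that
$\E|G|=\sqrt{2/\pi}$ and $\E e^{sG}=e^{s^2/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The $j$-th signs of $z$ and $z'$ differ only if $-b_j$ lies between $g_j^\top z$ and
$g_j^\top z'$. This has probability at most
$\E|g_j^\top(z-z')|/\sqrt{2\pi}=\|z-z'\|/\pi$. Take a union bound over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
The quantity $H(z)^\top u$ is a sum of $k$ independent copies of
$X=\sgn(G)\,g_1^\top u$, where $G=(g_1^\top z+b_1)/\sqrt{1+\|z\|^2}$. The variables
$G$ and $g_1^\top u$ are jointly Gaussian and standard, with correlation
\[
 a=\frac{z^\top u}{\sqrt{1+\|z\|^2}}\ge\frac\tau{\sqrt8}.
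\]
So $g_1^\top u=aG+\sqrt{1-a^2}\,G'$ for a standard Gaussian $G'$ independent of $G$.
By the symmetry of $G'$, the variable $X$ is distributed as $a|G|+\sqrt{1-a^2}\,G'$.
Let $\mu=\E X=a\sqrt{2/\pi}$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$,
\[
 \E e^{-\mu X}\le\Bigl(1-\mu^2+\frac{\mu^2a^2}2\Bigr)e^{\mu^2(1-a^2)/2}
 \le e^{-\mu^2/2}=e^{-a^2/\pi},
\]
where the second step uses $1+s\le e^s$. Markov's inequality now gives
$\Pr[H(z)^\top u\le0]\le(\E e^{-\mu X})^k\le e^{-k\tau^2/(8\pi)}$.
\end{proof}

\section{Details for Algorithm~\ref{alg:slow}}\label{app:slow}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Expectations are over $g\sim\cN(0,I_d)$. We have $\E f_z=1$ and
$\E f_z^2=e^{k\|z\|^2}\le M$. Since $\min\{s,M\}\ge s-s^2/(4M)$, the probability $p$
that $z$ accepts a given index satisfies $pM=\E\min\{f_z,M\}\ge3/4$.

If $R(z)\ne R(z')$, then there is a first index accepted by at least one of $z$ and
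$z'$, and exactly one of them accepts it. All earlier indices are rejected by $z$.
Summing over its position,
\[
 \Pr[R(z)\ne R(z')]\le\sum_{j\ge1}(1-p)^{j-1}\,\frac{\E|f_z-f_{z'}|}M
 \le\frac43\,\E|f_z-f_{z'}| .
\]
The last expectation is the $L_1$ distance between two Gaussians with covariance
$I_d$ whose means are $r=\sqrt k\,\|z-z'\|$ apart. It equals
$2\Pr[|G|\le r/2]\le r$, where $G\sim\cN(0,1)$. This proves the first claim.

For the second claim, $z$ accepts no index with probability $(1-p)^K\le e^{-3k/4}$.
Summing over the position of the first accepted index as before,
\[
 \Pr[R(z)^\top u\le0]\le e^{-3k/4}+\frac43\,\E\bigl[f_z(g)\,\mathbf 1\{g^\top u\le0\}\bigr].
\]
The expectation equals $\Pr[G+\sqrt k\,z^\top u\le0]\le e^{-k\tau^2/8}$, so the total
is at most $3e^{-k\tau^2/8}$.
\end{proof}

\end{document}
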